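# Adiabatic Markov Decision Process: A Short Proof of the Convergence Bound for Value Iteration

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Duong, Nguyen-Huu and Nguyen bounded the error of average-reward Value Iteration when the transition matrices drift towards a limit while the algorithm runs. We give a short, self-contained proof of their main theorem. The increments of the iteration stay in a ball, so their averages do too, and a direct comparison shows that these averages tend to the optimal average reward. Convergence of the increments themselves is never needed. The underlying one-step estimate also gives their two stopping-time theorems. Our bound drops a factor $M$, the bound on the rewards, from the original statement. A two-state queue shows that our bound can be tight up to $O(1/n)$, and that the original statement requires $M\ge1$.

## 1 Introduction

### 1.1 Markov Decision Process

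In a Markov Decision Process (MDP), a controller observes a state, picks an action, collects a reward and moves to a random new state. Value Iteration repeatedly applies the Bellman operator to a vector $v_0$. For a fixed finite MDP, its normalized iterates $v_n/n$ tend to the optimal average reward [1].

### 1.2 Non-stationary Environment

In the adiabatic model of Duong, Nguyen-Huu and Nguyen [2], step $i$ of the algorithm uses the transition matrices

$$P_i^d=\Phi(i)P_0^d+(1-\Phi(i))P_f^d, \tag{1}$$

where $d$ ranges over the decision rules, $0\le\Phi\le1$, $\Phi(0)=1$ and $\Phi(i)\to0$. Let $g^*$ be the optimal average reward of the final environment $P_f$. The problem is to bound

$$E_n=\left\|\frac{v_n}{n}-g^*\right\|_\infty,\qquad n\ge1 .$$

### 1.3 Related Work

The model was introduced in [3]. The main theorem of [2], its Theorem 1, bounds $E_n$ for an arbitrary $\Phi$, and two stopping times are deduced from it. We know of no other proof of this bound. The proof in [2] follows the largest and smallest coordinates of $v_{i+1}-v_i$, their maximizing decision rules and a stacked transition matrix. It also needs the limit $v_{i+1}-v_i\to g^*$. That limit is quoted from the stationary theory, although the iteration need never become stationary.

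Value Iteration with converging parameters was studied earlier by Federgruen and Schweitzer [4], Hernández-Lerma [5] and Hübner [6].

Our tools are classical. Proposition 1 is a perturbed form of the non-expansiveness and span contraction of the Bellman operator [1, Section 6.6]; a multi-step span estimate of this kind appears in [7]. Proposition 2 is the usual optimality equation. The stationary case of Proposition 3 is standard ([1, Theorem 9.4.1], [8, Lemma 3.3]), and Ortner, Gajane and Auer [9] likewise control a changing MDP through the bias vector of a fixed one. Everything we use is proved below.

### 1.4 Our Contribution

We prove the main theorem of [2] by making two substitutions in a single one-step estimate. We keep the telescoping sum and the span recursion of [2], which determine the shape of the bound. What changes is how $g^*$ is located. We enclose all later increments in one ball and then average. This removes the extremal states, the maximizing rules, the stacked matrices and the need to prove that the increments converge.

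The stopping times become simpler as well. Theorem 2 no longer involves an inequality with the tail error on both sides. Theorem 3 no longer depends on Theorem 1.

The statements in [2] need small corrections, which we specify after each theorem. For the main theorem, the only one is $M\ge1$.

Section 2 fixes the notation, Section 3 contains the proofs, Section 4 tests the bounds on a queue, and Section 5 concludes.

## 2 Mathematical Preliminaries

### 2.1 Definitions

The state set $S$ and the action sets $A_s$ are finite, and $|r(s,a)|\le M$. A decision rule $d$ selects an action in each state and has reward vector $r^d$.

We allow $f$ as a time index, with $\Phi(f)=0$. For a state-action pair $z=(s,a)$, the row vector $p_i^z$ is the law of the next state at time $i$. Put

$$\gamma_i=\max_{z,z'}\tfrac12\|p_i^z-p_i^{z'}\|_1,\qquad Y=\max_z\tfrac12\|p_0^z-p_f^z\|_1 .$$

These are the constants of [2], since $\frac12\|p-q\|_1=1-\sum_s\min\{p(s),q(s)\}$ for probability vectors and $2Y=\max_d\|P_0^d-P_f^d\|_\infty$.

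From now on $\|\cdot\|$ is the maximum norm, and a scalar is identified with the corresponding constant vector.

### 2.2 Span Seminorm

Let $sp(x)=\max_s x(s)-\min_s x(s)$ and $R=\max_d sp(r^d)$. For probability vectors $p$ and $q$,

$$|(p-q)x|\le\tfrac12\|p-q\|_1\,sp(x). \tag{2}$$

Indeed, adding a constant to $x$ changes neither side, so we may assume $\|x\|=sp(x)/2$.

### 2.3 Value Iteration

Starting from any $v_0\in\mathbb R^S$, the algorithm computes

$$v_{i+1}=L_iv_i,\qquad (L_ix)(s)=\max_{a\in A_s}\{r(s,a)+p_i^{(s,a)}x\}.$$

Note that $L_i(x+c)=L_ix+c$ for every scalar $c$.

## 3 Adiabatic Markov Decision Process

### 3.1 Preliminaries on Adiabatic-Time Evolution

**Proposition 1 (One-step estimate).** *For time indices $i,j$ and vectors $x,y$, let $\delta=Y|\Phi(i)-\Phi(j)|\,sp(y)$. Then*

$$\|L_ix-L_jy\|\le\|x-y\|+\delta,\qquad sp(L_ix-L_jy)\le\gamma_i\,sp(x-y)+2\delta .$$

*Proof.* A difference of two maxima over the same set lies between the smallest and largest termwise differences. Hence every coordinate of $L_ix-L_jy$ lies between the minimum and the maximum over $z$ of

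$$p_i^z(x-y)+(p_i^z-p_j^z)y .$$

The first term has modulus at most $\|x-y\|$. By (2), any two of its values differ by at most $\gamma_i\,sp(x-y)$. By (1) and (2), the second term has modulus at most $\delta$. ∎

**Proposition 2 (Optimality equation).** *If $\gamma_f<1$, then $g^*$ is constant and there is a vector $h$ with*

$$L_fh=h+g^*,\qquad 2\|h\|=sp(h)\le\frac{R}{1-\gamma_f}.$$

The standard proof is included in Appendix A.

### 3.2 Convergence Rate of Adiabatic MDP

**Proposition 3 (Comparison with the final environment).** *If $\gamma_f<1$, then for $0\le m\le n$,*

$$\|v_n-ng^*\|\le\|v_m-mg^*\|+sp(h)\Big(1+Y\sum_{i=m}^{n-1}\Phi(i)\Big). \tag{3}$$

*In particular, $v_n/n\to g^*$.*

*Proof.* Proposition 1 with $j=f$, $x=v_i$ and $y=h+ig^*$ gives

$$\|v_{i+1}-h-(i+1)g^*\|\le\|v_i-h-ig^*\|+Y\Phi(i)\,sp(h).$$

Sum over $m\le i<n$ and use $2\|h\|=sp(h)$ to get (3). The limit follows by taking $m=0$, since $\Phi(i)\to0$. ∎

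### 3.3 Main Results

As in [2], write $\Delta\Phi_{j-1}=\Phi(j)-\Phi(j-1)$ and

$$e_i=\sum_{j=i+1}^\infty sp(v_j)|\Delta\Phi_{j-1}|\in[0,\infty].$$

Empty products equal $1$, and $0\cdot\infty=0$.

**Theorem 1 (Main Result 1).** *Suppose $\gamma_f<1$. For every $n_0\ge0$ and $n\ge\max(n_0,1)$,*

$$E_n\le\frac{\|v_{n_0}-n_0g^*\|}{n}+\frac1n\sum_{i=n_0}^{n-1}\Bigg[\Big(\prod_{k=n_0}^{i-1}\gamma_k\Big)sp(v_{n_0+1}-v_{n_0})+Y\Big(e_i+2\sum_{j=n_0+1}^{i}sp(v_j)|\Delta\Phi_{j-1}|\prod_{k=j}^{i-1}\gamma_k\Big)\Bigg]. \tag{4}$$

*Proof.* Let $u_j=v_{j+1}-v_j$ and $\delta_j=Y\,sp(v_j)|\Delta\Phi_{j-1}|$. For any scalar $c$ we have $u_j-c=L_jv_j-L_{j-1}(v_{j-1}+c)$. Proposition 1 with $x=v_{j-1}+c$ and $y=v_j$ therefore gives

$$\|u_j-c\|\le\|u_{j-1}-c\|+\delta_j,\qquad sp(u_j)\le\gamma_{j-1}\,sp(u_{j-1})+2\delta_j . \tag{5}$$

Fix $i$ and let $c$ be any coordinate of $u_i$, so that $\|u_i-c\|\le sp(u_i)$. By the first inequality in (5), every $u_j$ with $j\ge i$ lies in the closed ball with center $c$ and radius $sp(u_i)+Ye_i$. The ball also contains their averages $(v_t-v_i)/(t-i)$, which tend to $g^*$ by Proposition 3. Since $c$ was an arbitrary coordinate of $u_i$,

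$$\|u_i-g^*\|\le sp(u_i)+Ye_i . \tag{6}$$

For $i\ge n_0$, iterating the second inequality in (5) from $n_0$ shows that the right side of (6) is at most the square bracket in (4). The theorem now follows from

$$v_n-ng^*=(v_{n_0}-n_0g^*)+\sum_{i=n_0}^{n-1}(u_i-g^*).\qquad∎$$

**Comments on Theorem 1.** Theorem 1 of [2] is (4) with $YM$ in place of $Y$. It assumes a unichain MDP with $0<\max(\gamma_f,\gamma_{n_0})<1$. Thus (4) implies it for every $M\ge1$, under weaker hypotheses. For every $M<1$ the statement with $YM$ is false (Section 4.2).

**Theorem 2 (Main Result 2).** *Suppose $\gamma=\max(\gamma_f,\gamma_{n_0})<1$ and $\Phi$ is positive and non-increasing on $[n_0,\infty)$. Put*

$$\sigma=sp(v_{n_0+1}-v_{n_0}),\qquad B=sp(v_{n_0})+\frac{\sigma}{1-\gamma},\qquad\theta=\frac{2Y\Phi(n_0)}{1-\gamma}.$$

*If $(1+\theta)YB\Phi(n_0)<\varepsilon/2$, then $E_n<\varepsilon$ for every positive integer*

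$$n\ge\max\left(n_0,\ \frac2\varepsilon\Big(\|v_{n_0}-n_0g^*\|+\frac{\sigma+2Ye_{n_0}}{1-\gamma}\Big)\right). \tag{7}$$

*Proof.* For $j\ge n_0$, $P_j$ is a convex combination of $P_{n_0}$ and $P_f$, so $\gamma_j\le\gamma$ by the triangle inequality. Applying Proposition 1 to $L_jv_j-L_{n_0}v_{n_0}$ gives

$$sp(v_{j+1}-v_{n_0})\le\gamma\,sp(v_j-v_{n_0})+2Y\Phi(n_0)\,sp(v_{n_0})+\sigma .$$

By induction, $sp(v_j-v_{n_0})\le\theta\,sp(v_{n_0})+\sigma/(1-\gamma)$, and so $sp(v_j)\le(1+\theta)B$. Since $\Phi$ decreases to $0$, we get $Ye_{n_0}\le(1+\theta)YB\Phi(n_0)<\varepsilon/2$. Summing the geometric series in (4) and using $e_i\le e_{n_0}$,

$$E_n\le\frac1n\Big(\|v_{n_0}-n_0g^*\|+\frac{\sigma+2Ye_{n_0}}{1-\gamma}\Big)+Ye_{n_0}<\varepsilon.\qquad∎$$

**Comments on Theorem 2.** In [2], $n_0$ is the least index with

$$M\theta<1,\qquad \frac{YMB\Phi(n_0)}{1-M\theta}\le\frac\varepsilon2 .$$

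For $M\ge1$ this implies our hypothesis. Indeed, $1+\theta<1/(1-M\theta)$ if $\theta>0$, and $Y=0$ if $\theta=0$.

The proof in [2] arrives at (7) with $YM$ in place of $Y$, a threshold at least as large as ours. The statement there has $\|v_{n_0}\|$ where its proof has $\|v_{n_0}-n_0g^*\|$. Section 4.2 shows that the version with $\|v_{n_0}\|$ is false.

**Theorem 3 (Main Result 3).** *Suppose $\gamma_f<1$, $\Phi$ is non-increasing on $[n_0,\infty)$, and $\varepsilon>0$ satisfies $YR\Phi(n_0)/(1-\gamma_f)\le\varepsilon/2$. Then $E_n<\varepsilon$ for every*

$$n>\frac2\varepsilon\Big(2n_0M+\|v_0\|+\frac{R}{1-\gamma_f}\Big). \tag{8}$$

*Proof.* We have $\|v_{i+1}\|\le\|v_i\|+M$ and $|g^*|\le M$. Hence (3) with $m=\min(n,n_0)$ gives

$$nE_n\le2n_0M+\|v_0\|+\frac{R}{1-\gamma_f}+\frac{n\varepsilon}2<n\varepsilon.\qquad∎$$

**Comments on Theorem 3.** Let $\gamma=\max(\gamma_f,\gamma_{n_0})$ and $\gamma'=\max(\gamma_f,\gamma_0)$. Theorem 3 of [2] assumes $\gamma,\gamma'<1$ and takes the least $n_0$ with

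$$YM\Big[\frac{M}{1-\gamma'}+(\gamma')^{n_0}sp(v_0)\Big]\Phi(n_0)\le\frac\varepsilon2 .$$

It asserts $E_n<\varepsilon$ for

$$n\ge\frac2\varepsilon\left(2n_0M+\|v_0\|+\frac{\varepsilon+M+(1+\gamma)\Big[M\frac{1-(\gamma')^{n_0}}{1-\gamma'}+(\gamma')^{n_0}sp(v_0)\Big]}{1-\gamma}\right).$$

Its proof uses $M\ge1$ through Theorem 1, and it uses $sp(r^d)\le M$. When $M\ge\max(1,R)$, these two displays imply our hypothesis and (8). Section 4.2 shows that neither $M\ge1$ nor $M\ge R$ can simply be omitted.

## 4 Application of Adiabatic MDP: A Queuing System

### 4.1 MDP Formulation

Take the discrete-time queue of [2] with capacity one, a single action with service probability $1/2$, and arrival probability $\Phi(i)$. Then $S=\{0,1\}$ and

$$P_i=\frac12\begin{bmatrix}2-\Phi(i)&\Phi(i)\\1-\Phi(i)&1+\Phi(i)\end{bmatrix}.$$

Every $P_i$ is unichain, and $\gamma_i=Y=1/2$.

Let $r(0)-r(1)=R>0$. Then $g^*=r(0)$, $h=(R,-R)$ and $L_ih=h+g^*-R\Phi(i)$. For $v_0=h$ we obtain

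$$v_n=h+ng^*-R\sum_{i<n}\Phi(i),\qquad nE_n=R+R\sum_{i<n}\Phi(i). \tag{9}$$

By Proposition 1, starting from $v_0=0$ instead changes each iterate by at most $R$. In that case $nE_n\ge R\sum_{i<n}\Phi(i)$.

### 4.2 Tightness and Corrections

In this subsection $\Phi$ is positive and non-increasing.

**Theorem 1.** Take $v_0=h$ and $n_0=0$. Then $sp(v_j)=2R$, $sp(v_1-v_0)=0$ and $e_i=2R\Phi(i)$. After multiplication by $n$, the right side of (4) is at most

$$R+\Big(R\sum_{i<n}\Phi(i)+4R\Big).$$

By (9), the bound (4) exceeds the true error by at most $4R/n$.

Replacing $Y$ by $YM$ multiplies the term in parentheses by $M$. For $0<M<1$, $r=(M,0)$ and $\Phi(i)=1/(i+1)$, the resulting bound contradicts (9) for large $n$.

**Theorem 2.** Take $r=(1,0)$, $M=1$, $v_0=h$ and $\varepsilon=1/2$. Let $\Phi(i)=1$ for $i<6$ and $\Phi(i)=1/(i+2)$ afterwards. The conditions of [2] select $n_0=6$, with $v_6=h$, $\sigma=0$ and $e_6=1/4$. The threshold written with $\|v_{n_0}\|$ equals $6$, but $E_6=7/6>\varepsilon$.

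The restriction on $M$ cannot be omitted here either. Take $r=(1/4,0)$, $M=\varepsilon=1/4$, $v_0=h$ and $\Phi(i)=1$ for $i<N$. The conditions of [2] give $n_0=0$ and a threshold independent of $N$, but $E_N>\varepsilon$.

**Theorem 3.** Take $v_0=0$, $\varepsilon<2M^2$ and $\Phi(i)=\varepsilon/(2M^2)$ for $1\le i<N$. The conditions of [2] give $n_0=1$ and a threshold independent of $N$, whereas $E_N>\varepsilon R/(2M^2)$. So the conclusion fails for large $N$ whenever $R\ge2M^2$. This happens for $r=(1,-1)$ with $M=1$, and for $r=(1/2,0)$ with $M=1/2$.

## 5 Conclusions and Future Work

The convergence bound of [2] follows from one estimate for Bellman operators and the convexity of a ball. Its proof uses the interpolation (1) only to bound $\max_z\frac12\|p_i^z-p_j^z\|_1$ by $Y|\Phi(i)-\Phi(j)|$. With that distance in its place, Proposition 3 and Theorem 1 hold for any sequence of transition laws converging to $P_f$. A natural next step is to combine this form with concentration bounds for estimated transition laws.

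## Appendix A: Average Reward Criterion

*Proof of Proposition 2.* By Proposition 1 with $i=j=f$, the operator $L_f$ is a contraction on $\mathbb R^S$ modulo constants, with norm $sp$. Banach's fixed point theorem gives a vector $h$ and a scalar $g$ with $L_fh=h+g$. Shift $h$ by a constant so that $2\|h\|=sp(h)$.

Under any policy in the final environment,

$$\mathbb E\,r(s_t,a_t)\le g+\mathbb E\,h(s_t)-\mathbb E\,h(s_{t+1}),$$

with equality if the actions attain the maximum in $L_fh$. Averaging over $t$ shows that $g$ is the optimal average reward from every initial state.

Finally, $L_f0=r^d$ for some $d$, so

$$sp(h)=sp(L_fh)\le sp(L_f0)+\gamma_f\,sp(h)\le R+\gamma_f\,sp(h).\qquad∎$$
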